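# Adaptive Caching versus Sparse Elimination in Graphical Models with Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare AND/OR search with elimination on graphical models whose nonnegative functions may take the value zero, and we let each scheme choose its own ordering. Elimination here multiplies tables two at a time, uses each function once, and stores only nonzero tuples. Suppose it solves a model of $r$ functions with tables of at most $M$ tuples. Then Adaptive Caching, with a separate bound for each variable, solves the model with $M$ entries per cache, in time $M^{\log r}$ times a polynomial in the input size. On models with growing domains the logarithm in the exponent is necessary, even with dynamic variable ordering, unlimited context caching and arc consistency. In the other direction we consider search that follows a fixed pseudo tree on $n$ variables, without look-ahead, and abandons an AND node at its first zero child. The worst-case exponent that elimination needs to simulate it is $\Theta(\sqrt n)$.

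## 1 Introduction

This paper asks how much of the unifying power of AND/OR search survives determinism. Mateescu and Dechter [2007] introduced Adaptive Caching (**AOC**) and showed that, on strictly positive models, it simulates schemes based on variable elimination and tree clustering. They describe the schemes as incomparable once zeros are allowed, because search and elimination meet the zeros in opposite orders.

That incomparability was established for algorithms given the *same* tree [Mateescu and Dechter, 2005]. The simulations for positive models, however, are free to construct a *new* pseudo tree. What happens if the same freedom is granted under determinism? On a chain, search can simply reverse its ordering. A branching elimination cannot be reversed in this way, and search has no evident means of finding the few nonzero tuples of a message over many variables.

We determine the cost in both directions, up to constant factors in the exponent. Below, $n$ is the number of variables, $r$ the number of functions, $k$ the largest domain size, and $K$ the size of the largest input table.

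1. If sparse elimination with pairwise products uses tables of at most $M$ tuples, then **AOC** with variable-dependent bounds needs at most $nKM^{\log r}$ node expansions and $nM$ cache entries (Theorem 1). With dynamic ordering, this extends to elimination interleaved with conditioning (Theorem 3).
2. On a family with growing domains, elimination takes polynomial time, while every AND/OR search with context caching needs $M^{\Omega(\log r)}$ expansions (Theorem 2).
3. If search along a fixed pseudo tree, without look-ahead, expands $N$ nodes, then elimination can manage with tables of size $\max\{K,(kN)^{O(\sqrt n)}\}$. For search that stops at the first zero child, this is tight already for **AOC(2)** (Theorems 4 and 5).

Sparse tables for elimination were studied by Larkin and Dechter [2003]. Bacchus *et al.* [2009] showed that backtracking with caching simulates elimination on full tables, and that dynamic ordering can make it much faster. Theorem 2 shows that AND/OR search has no polynomial simulation once tables are sparse, and Theorem 4 gives a separation without dynamic ordering. Deeds *et al.* [2025] analyze caches with resets on sparse relations through the worst-case exponents of a fixed query. Our comparisons hold instance by instance.

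Two classical ideas enter the proofs: evaluating the more demanding subtree first [Sethi and Ullman, 1970], and the open-path argument for pebbling a binary tree [Paterson and Hewitt, 1970]. A similar quasi-polynomial cost arises when AND nodes are removed from a compiled search graph [Beame *et al.*, 2013; Razgon, 2016]. Our lower bound allows AND nodes, and so it must also count the dead ends that search explores in order to use them.

## 2 Preliminaries

Logarithms are in base 2.

DEFINITION **1 (graphical model)** *A* graphical model *has a set $\mathbf X$ of $n$ variables with domains of size at most $k$, and $r$ nonnegative functions whose nonempty scopes cover $\mathbf X$. Each function is given as a table of at most $K$ entries, zeros included. The task is to sum the product of the functions over all assignments. An assignment* satisfies *a function if the function is nonzero on it.*

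DEFINITION **2 (primal graph, pseudo tree)** *Two variables are adjacent in the* primal graph *if they share a scope. A* pseudo tree *is a rooted tree on $\mathbf X$ in which, of any two adjacent variables, one is an ancestor of the other. The children of each variable are ordered.*

DEFINITION **3 (context, OR node)** *For nonempty $U\subseteq\mathbf X$, $context(U)$ is the set of variables outside $U$ that are adjacent to $U$. An* OR node *is a pair $(U,a)$, where $a$ assigns $context(U)$. Its functions are those whose scopes meet $U$. Its* value *is their product under $a$, summed over the assignments of $U$.*

Since there is no cancellation, a sum of products is nonzero exactly when some assignment satisfies all its factors. We use this throughout.

## 3 Description of Algorithms

### 3.1 AND/OR Search - AO

The following is AND/OR search [Dechter and Mateescu, 2007] with its choices left open.

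```
Algorithm AO(U, a)
1  if (U, a) is in the cache then return its value
2  choose X in U;  sum := 0
3  for each value x of X do                       // AND node
4      prod := product, at (a, x), of the functions
               whose scopes meet U exactly in X
5      choose an ordered partition of U - {X}
               with no edges between different parts
6      for each part U', in order, while prod > 0 do
7          prod := prod * AO(U', (a, x) restricted to context(U'))
8      sum := sum + prod
9  optionally cache sum;  return sum
```

The search starts by applying lines 5–7 to $\mathbf X$. An *expansion* is a call that passes line 1, and we measure time in expansions. Cache entries may be discarded at any moment.

A *dynamic* execution makes its choices arbitrarily. A *static* execution follows a pseudo tree: $U$ is the subtree of $X$, and the parts are the subtrees of its children. In that case we write $context(X)$ for $context(U)$.

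With *look-ahead of order $c$*, the search may also discard $x$ whenever some set of at most $c$ functions of $(U,a)$ cannot be satisfied together by an extension of $(a,x)$. There is no look-ahead unless we say so.

### 3.2 Adaptive Caching - AOC

Adaptive Caching [Mateescu and Dechter, 2007] is a static execution. List $context(X)$ from the root downwards. The cache of $X$ is indexed by the last $i(X)$ variables of this list, or by the whole list if it is shorter. The context variable just before them, if there is one, is the *flag* of $X$. The cache is purged whenever the flag is instantiated.

The original algorithm **AOC(i)** uses one bound $i$ for all variables. Under determinism the number of variables in a key says little about the number of entries, so we let the bound depend on $X$ and write **AOC**.

### 3.3 Sparse Elimination - SE

DEFINITION **4 (plan, weight)** *A* plan *is a rooted binary tree whose leaves are the functions. For a node $p$, $scope(p)$ consists of the variables that occur both in a function below $p$ and in a function not below $p$. The* message *of $p$ is the product of the functions below $p$, with the variables outside $scope(p)$ summed out. The* weight *of the plan is the least $M\ge1$ such that every message has at most $M$ nonzero tuples.*

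A plan is a dtree in the sense of Darwiche [2001]. Algorithm **SE** computes its messages from the leaves up and stores only nonzero tuples. After reading the input it needs $O(rM^2)$ arithmetic operations. The weight therefore describes both its time and its space up to a polynomial.

Any run of variable elimination, or inward pass of tree clustering, that multiplies tables two at a time defines a plan. Postponing a summation cannot reduce the number of nonzero tuples, so a bound on the tables of the run also bounds the weight of its plan.

### 3.4 Elimination and Conditioning - VEC

We use a liberal sparse version of **VEC**. A call receives a set of tables. It may repeatedly replace two tables by their product, and sum out variables that occur in only one table. It then does one of the following:

* (a) it conditions on a variable, making a call for each value;
* (b) it splits the tables into groups that share no variable, and solves them in some order, stopping if one returns zero;
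* (c) it returns zero because some table has no nonzero tuple;
* (d) it returns the value of its only table, whose scope is empty.

All choices may depend on the current assignment.

## 4 AOC Compared to SE

Consider first the plan $((f_1f_2)(f_3f_4))((f_5f_6)(f_7f_8))$, of weight $M$. Let the search assign the variables of $f_1$, then the new variables of $f_2$, and so on. After $f_6$, the current assignment selects a nonzero tuple from each of two messages, those of $(f_1f_2)(f_3f_4)$ and $f_5f_6$. A full cache at this point might need $M^2$ entries.

Instead, index the cache only by the context variables introduced by $f_5$ and $f_6$. It then holds at most $M$ entries, and it stays valid until the search retreats into the variables of $f_1,\dots,f_4$. The flags of Adaptive Caching provide exactly this behavior.

THEOREM **1 (AOC simulates SE)** *Given a plan of weight $M$, there are a chain pseudo tree and bounds $i(X)$ for which* **AOC** *makes at most $nKM^{\log r}$ expansions and holds at most $M$ entries in each cache. The chain and the bounds depend only on the plan and the scopes.*

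**Proof:** Arrange the plan so that each left child has at least as many leaves as its sibling. Number the functions $f_1,\dots,f_r$ from left to right. Let *block* $t$ consist of the variables whose first occurrence is in $f_t$. The chain lists the blocks in order. Call the first variable of each nonempty block a *head*.

For $0\le t<r$, the first $t$ leaves are partitioned by the maximal subplans that contain only these leaves. Let $\rho(t)$ be the number of these subplans. Their roots are the left siblings of the right children on the path to leaf $t+1$. Passing to a right child at least halves the number of leaves, so $\rho(t)\le\log r$.

Let $X_t$ be the first variable after blocks $1,\dots,t$, when it exists. Because blocks can be empty, a head $X$ may equal $X_t$ for several $t$. Choose one with $\rho(t)$ smallest, and call this value the *rank* of $X$.

*The caches.* Put $i(X)=0$ for the root and for every variable that is not a head. These caches hold one entry.

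For any other head $X$, with chosen index $t\ge 1$, let $p$ be the rightmost of the $\rho(t)$ subplans. Write its leaves as $f_{s+1},\dots,f_t$. Then $\rho(s)=\rho(t)-1$. The head $Y=X_s$ therefore has smaller rank than $X$, and it precedes $X$. Let $i(X)$ be the number of variables of $context(X)$ in blocks $s+1,\dots,t$. They form a suffix of the context, and the flag of $X$, if any, is a proper ancestor of $Y$.

*Space.* A variable in this suffix occurs in a function below $p$. It also shares a function with a variable that comes after block $t$, and that function cannot be among $f_1,\dots,f_t$. Hence the suffix is contained in $scope(p)$.

Whenever $X$ is called, the current assignment satisfies $f_1,\dots,f_t$. Its restriction to $scope(p)$ is thus a nonzero tuple of the message of $p$. So at most $M$ different keys ever occur at $X$.

*Time.* Every call to $X$ takes place inside an expansion of $Y$, during which the cache of $X$ is not purged. Each expansion of $Y$ therefore contains at most $M$ expansions of $X$. The root has rank 0 and is expanded once. By induction, a head of rank $j$ is expanded at most $M^j$ times.

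Within an expansion of a head, any other variable of its block is called at most once per assignment to the earlier variables of the block, hence at most $K$ times. Summing over the variables gives the bound. □

**Remark 1** Elimination may stop early, at a node $q$ whose message has no nonzero tuple. In this case apply the construction to the subplan of $q$ and append the remaining variables to the chain. No assignment satisfies the functions below $q$, so the appended variables are never reached. The proof applies unchanged, and $M\ge1$ need only bound the messages of this subplan.

The search in Theorem 1 never splits a subproblem, and one might hope that splitting would remove the logarithm. In the next example, a separator must either be derived from the subtree behind it or be guessed.

**Example 1** The model $\mathrm{Tree}(h,k)$, for $h\ge1$ and $k\ge2$, is built on the complete binary tree with leaves at depth $h$. Each node $v$ has variables $y_v,z_{v,1},\dots,z_{v,h}$. Write $pa(v)$ for the parent of $v$, and add one variable $y_{pa(v)}$ for the root. All domains are the integers modulo $k$. Define
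$$e_{v,j}=z_{v,j}-y_{pa(v)}.$$
The function $f_{v,j}$ has in its scope $y_{pa(v)}$, $y_v$, $z_{v,j}$, and $z_{u,j}$ for each child $u$ of $v$. It is nonzero exactly when
$$e_{v,j}=\sum_{u\text{ child of }v}e_{u,j}.$$
At a leaf this means $e_{v,j}=0$. The nonzero values are arbitrary. We have $r=h(2^{h+1}-1)$ and $K=k^5$.

At each $v$, let the plan multiply the results of the children, if any, and then multiply in $f_{v,1},\dots,f_{v,h}$ one at a time. The functions already multiplied force their $e_{v,j}$ to be zero. Every computed message at $v$ has tuples determined by $(y_v,y_{pa(v)})$, and the last one has tuples determined by $y_{pa(v)}$ alone. These messages have at most $k^2$ and $k$ nonzero tuples, respectively. Including the input functions, the weight is at most $k^4$.

THEOREM **2 (the logarithm is necessary)** *Let $0\le d\le h$. Every execution of* **AO** *on $\mathrm{Tree}(h,k)$, static or dynamic, with look-ahead of order less than $2^{h-d}$, expands at least $(k/2)^d$ distinct nodes. Without look-ahead it expands at least $(k/2)^h$.*

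**Proof:** We define a random walk through the expanded nodes and show that no endpoint is likely.

Choose independently and uniformly a value $\eta_v$ for each variable $y_v$, and values $\delta_1,\dots,\delta_h$. For a leaf $\lambda$, let $\alpha_\lambda$ be the assignment with $y_v=\eta_v$ and
$$e_{v,j}=\begin{cases}\delta_j&\text{if $v$ is on the path from the root to $\lambda$,}\\0&\text{otherwise.}\end{cases}$$
It satisfies every function except possibly $f_{\lambda,1},\dots,f_{\lambda,h}$.

Let $Q(w)$ be the set of variables of the nodes in the subtree of $w$, and let
$$R(w)=Q(w)\setminus\{z_{w,1},\dots,z_{w,h}\}.$$
The set $R(w)$ is connected in the primal graph. The assignments $\alpha_\lambda$, for the leaves $\lambda$ in the subtree of $w$, agree outside $R(w)$.

*The walk.* We maintain an expanded node $(U,a)$ and a tree node $w$ such that $R(w)\subseteq U$, and $a$ agrees with $\alpha_\lambda$ for all leaves $\lambda$ in the subtree of $w$. The primal graph is connected, so we can start with $U=\mathbf X$ and $w$ the root.

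While $w$ has depth less than $d$, let $X$ be the variable chosen in the first expansion of $(U,a)$. If $X\in R(w)$, replace $w$ by a child $w'$ with $X\notin Q(w')$. Now $X\notin R(w)$, and we give $X$ its common value under the assignments $\alpha_\lambda$. Being connected, $R(w)$ lies in one part $U'$ of the partition in line 5. The walk moves to that part.

We must check that the search calls $U'$. Take any leaf $\lambda$ in the subtree of $w$. Each $f_{\lambda,j}$ contains $y_\lambda\in U'$, so it is neither evaluated in line 4 nor a function of another part. Thus $\alpha_\lambda$ shows that the product in line 4 and the values of all other parts are positive.

Look-ahead does not intervene either. The subtree of $w$ has at least $2^{h-d}$ leaves. Any smaller set of functions misses all of $f_{\lambda,1},\dots,f_{\lambda,h}$ for one of these leaves $\lambda$, and is satisfied by $\alpha_\lambda$.

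So the new node is called. It is either expanded then, or found in the cache because it was expanded earlier. The set $U$ shrinks at each step and is never empty, so $w$ eventually reaches depth $d$.

*The endpoint.* Fix a possible final triple $(U,a,w)$, and let $P$ be the path from the root to $w$. We show that this triple has probability at most $k^{-d}$.

a) Suppose that for every $j$ some $z_{v,j}$ with $v\in P$ lies outside $U$. For each $j$ take the deepest such $v$. This variable is adjacent to $y_w\in U$ if $v=w$, and otherwise to the next variable $z_{u,j}\in U$ along $P$. It is therefore in $context(U)$, where its value is $\eta_{pa(v)}+\delta_j$. For each choice of $\eta$, the assignment $a$ determines all of $\delta$. The probability is at most $k^{-h}$.

b) Otherwise there is a $j$ with $z_{v,j}\in U$ for all $v\in P$. For each of the $d$ proper ancestors $v$ of $w$, let $o(v)$ be its child off $P$, and put
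$$S(v)=\{y_v\}\cup Q(o(v)).$$
This set is connected and is adjacent to $z_{v,j}\in U$. It also contains a variable outside $U$, namely the one that made the walk leave $v$. Hence it contains a variable of $context(U)$.

The value of that variable is $\eta_u$, where $u=v$ or $u$ is in the subtree of $o(v)$. Different ancestors $v$ give different nodes $u$. So $a$ determines $d$ coordinates of $\eta$, and the probability is at most $k^{-d}$.

There are consequently at least $k^d$ final triples. Since there are $2^d$ choices of $w$, they contain at least $(k/2)^d$ distinct OR nodes. □

For $k=2^h$, elimination takes time $2^{O(h)}$, which is polynomial in the input size. Search needs $2^{h(h-1)}=M^{\Omega(\log r)}$ expansions. Taking $d=\lfloor h/2\rfloor$ gives $M^{\Omega(\log r)}$ even with free look-ahead of order $r^{1/2-o(1)}$.

**Remark 2** For $d<h$ the theorem tolerates two further enhancements.

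The first is *arc consistency*. Give the variables of $R(w)$ their full domains, and all other variables their common values under the $\alpha_\lambda$. A function that avoids $R(w)$ is satisfied. Since $w$ is not a leaf, the equation of every other function contains two variables of $R(w)$ with coefficient $\pm1$. These domains are therefore arc consistent, and propagation never removes the value taken by the walk.

The second is *indexing the cache by the conditioned functions* instead of the context. Make all nonzero input entries distinct. By the look-ahead argument with $c=1$, every conditioned function of a node on the walk has a nonzero entry. That entry identifies the values of its context variables, so no different node has the same key.

## 5 AOC Compared to VEC

An example shows that the simulation of **VEC** by a fixed pseudo tree, valid for positive models, does not extend to zeros.

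**Example 2** Take variables $A_1,\dots,A_m,D_1,\dots,D_m$ with domain $\{0,\dots,k-1\}$, and a function on each pair $(A_j,D_l)$. All entries are positive, except that the function on $(A_l,D_l)$ vanishes when $D_l\ne0$. **VEC** conditions on $D_1,\dots,D_m$. Every wrong value empties a table, so $mk+1$ calls suffice, with tables of size at most $k^2$.

The primal graph stays connected as long as both sides have a remaining variable. Every pseudo tree therefore begins with a chain that reaches the first variable $X$ to exhaust a side. All variables above $X$ are in its context. For at least $m-1$ indices $l$, either $A_l$ is above $X$ and is unconstrained, or only $D_l$ is above $X$ and has not yet been checked. Static search without look-ahead thus makes at least $k^{m-1}$ expansions.

Dynamic ordering restores the simulation, because the search can then verify an empty table only in the branches where it occurs.

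THEOREM **3 (dynamic search simulates VEC)** *Suppose an execution of* **VEC** *makes $T$ calls, and all its tables, including the input functions, have at most $M\ge1$ nonzero tuples. Then some dynamic execution of* **AO** *makes at most $TnKM^{\log r}$ expansions and holds at most $nM$ cache entries.*

**Proof:** Each table of a call is the product of a group of input functions, instantiated by the conditioning assignment and summed over some variables private to the group. Let $U$ be the set of unconditioned variables of these input functions, over all tables of the call. It includes the variables already summed out.

The call computes the value of the OR node on $U$, or 1 if $U$ is empty, multiplied by some fully instantiated functions. The search checks these constants in line 4 as they arise, and skips the call if one is zero. We may therefore assume that they are positive and discard them.

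The search follows the calls and ignores their products and summations. In case (a), it expands the node on the same variable, without caching. In case (b), it uses the same split in line 5, merging consecutive splits into one ordered partition. Corresponding values vanish together, so it visits no part that **VEC** skips.

In cases (c) and (d), consider the products that built the empty or final table. They form a subplan or a plan, respectively, for the conditioned functions on $U$. The nonzero tuples of each message are obtained from those of a table of **VEC** by instantiation and projection, so there are at most $M$ of them. The search solves the node by **AOC**, as in Remark 1 or Theorem 1, and then clears its caches.

Each call accounts for at most $nKM^{\log r}$ expansions, and only one set of caches exists at a time. □

## 6 SE Compared to AOC

Search can postpone a subproblem until its sibling has proved to be nonzero. The next example contains many postponed subproblems at once.

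**Example 3** The model $\mathrm{Comb}(m,k)$, for $m,k\ge2$, has a switch $b\in\{0,1\}$ and disjoint sets of variables
$$H_t=\{y_t,x_{t,1},\dots,x_{t,m}\},\qquad 1\le t\le m,$$
with domain $\{0,\dots,k-1\}$. Thus $n=m^2+m+1$. There are three kinds of functions:

* A positive function on every pair of variables within each $H_t$.
* A function on each $(b,x_{t,j})$, which vanishes exactly when $b=0$ and $x_{t,j}\ne0$.
* *Spine* functions on $(b,y_1)$, on $(b,y_t,y_{t+1})$ for $t<m$, and on $(b,y_m)$. They are positive when $b=0$. When $b=1$ they require $y_1=0$, $y_t=y_{t+1}$ and $y_m=1$, respectively.

For $b=1$ the spine is unsatisfiable, but every proper subset of it is satisfiable.

THEOREM **4** *On $\mathrm{Comb}(m,k)$,* **AOC(2)** *with a suitable pseudo tree makes at most $2kn$ expansions, while every plan has weight at least $k^{m/2}$.*

**Proof:** Use the path $b,y_1,\dots,y_m$, and attach the chain $x_{t,1},\dots,x_{t,m}$ as the last child of $y_t$. The contexts of $y_t$ and $x_{t,1}$ have at most two variables, so their caches are never purged. Each $y_t$ is expanded at most $2k$ times.

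A call to $x_{t,1}$ requires that the spine functions checked so far are satisfied, and that the subproblem of $y_{t+1}$, if any, is nonzero. This is impossible for $b=1$. For $b=0$, the variable $x_{t,1}$ is expanded at most $k$ times, and only one value of each $x_{t,j}$ survives. The total is at most $1+2km+km^2\le2kn$.

Now take any plan. Call a variable of $H_t$ *finished* at a node if all its $m$ functions within $H_t$ are below that node. Let $p$ be a lowest node at which some variable, say of $H_t$, is finished. Since $m\ge2$, it is not a leaf. All variables of $H_t$ occur below $p$, so at least $m/2$ of the variables $x_{t,j}$ occur below one child $q$. Nothing is finished at $q$. Hence every variable of $H_1\cup\dots\cup H_m$ that occurs below $q$ belongs to $scope(q)$.

a) If the whole spine is below $q$, set $b$ and all $x$ variables to zero, and choose the $y$ variables freely. This gives $k^m$ nonzero tuples of the message of $q$.

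b) Otherwise set $b=1$, choose the $y$ variables to satisfy the spine functions below $q$, and choose the $x$ variables freely. This gives at least $k^{m/2}$ nonzero tuples. □

The example has about $\sqrt n$ postponed subproblems, each with about $\sqrt n$ variables. This balance is the worst possible: small subproblems can be solved prematurely, and few large ones can be waiting.

THEOREM **5 (SE simulates static search)** *Suppose a static execution of* **AO** *without look-ahead expands $N$ distinct nodes. For every integer $1\le s<n$, there is a plan of weight at most*
$$\max\{K,\;k^s(kN)^{n/s}\}.$$

**Proof:** For a variable $A$, let $Pre(A)$ consist of its proper ancestors, together with the subtrees of all earlier siblings of $A$ and of its ancestors. We use the following fact.

($*$) If an assignment to $Pre(A)$ satisfies every function whose scope lies in $Pre(A)$, then its restriction to $context(A)$ gives an expanded node.

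This follows by induction along the path to $A$. At each ancestor, the assigned value passes line 4, and the assignment shows that all earlier children have positive value. The next node on the path is therefore called, and so is expanded at some time.

Call a variable *large* if its subtree has more than $s$ variables, and *small* otherwise. Reorder the children of each variable so that the small ones come first and the large ones keep their relative order. List the variables in preorder of this tree, and attach each function to the deepest variable of its scope. The plan multiplies the functions one at a time, in the order of the variables to which they are attached.

Leaf messages have at most $K$ tuples. Consider any other message, and suppose its last function is attached to $X$. Each of its nonzero tuples extends to an assignment $\alpha$ of the variables up to $X$ that satisfies all functions attached before $X$.

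*The scope.* A variable $V$ in the scope of the message comes no later than $X$. It also occurs in a remaining function, attached to some $W$ that comes no earlier than $X$. The subtree of $V$ contains $W$ and is an interval of the preorder, so it contains $X$.

At most $s$ such variables $V$ are small or equal to $X$. Indeed, if any of them is small, they all lie in the subtree of the highest small one. If $X$ is the root, this accounts for the whole scope.

Otherwise let $L$ be the lowest large proper ancestor of $X$. Let $\mathcal A$ consist of $L$ and those proper ancestors of $L$ that have a large child off the path to $L$. The subtrees of these children and the subtree of $L$ are disjoint, so $|\mathcal A|\le n/s$.

Suppose $V$ is a large proper ancestor of $X$, and let $A$ be the lowest common ancestor of $L$ and $W$. Then $V\in\{A\}\cup context(A)$. If $A\ne L$, then $W$ lies under a child of $A$ that comes after the large child leading to $L$. That later child is also large. In either case $A\in\mathcal A$.

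*The count.* Each $A\in\mathcal A$ and all its ancestors are large. Every sibling that originally preceded one of them still does, so the original set $Pre(A)$ lies before $X$ in the new list. By ($*$), the restriction of $\alpha$ to $context(A)$ has at most $N$ possibilities. Its restriction to $\{A\}\cup context(A)$ has at most $kN$. These sets cover all but at most $s$ variables of the scope, so the message has at most $k^s(kN)^{n/s}$ nonzero tuples. □

Taking $s=\lceil\sqrt n\rceil$, for $n\ge3$, gives weight $\max\{K,(kN)^{O(\sqrt n)}\}$. Theorem 4 with $k=n$ shows that the exponent $\sqrt n$ is optimal up to a constant.

## 7 Conclusion

We have compared AND/OR search and sparse elimination under determinism when each chooses its own ordering. Neither simulates the other polynomially, but the two gaps are very different. Adaptive Caching with variable-dependent bounds matches the table size of any plan and pays a factor $\log r$ in the time exponent. Elimination pays a factor $\sqrt n$ in the exponent to simulate static search. Both factors are optimal up to constants when domains may grow.

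The lower bounds concern the algorithms defined in Section 3. Theorem 2 does not cover backjumping or nogoods learned on proper subsets of a context, and it leaves open the size of the gap for a fixed domain size. Theorem 4 does not cover conditioning, or the repeated use of functions as filters, which is how bottom-up evaluation matches top-down evaluation in Datalog [Ullman, 1989].
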